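# User Satisfaction Maximization Under a Hard Budget in Mobile Edge Computing: An Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Mobile Edge Computing (MEC) provider can raise the reliability of service function chains by placing backups of Virtualized Network Functions (VNFs) on cloudlets, subject to cloudlet capacities and a budget. For logarithmic user satisfaction and linear resource prices, Li et al. obtained a $\frac{1-\epsilon}{2}$-approximation whose cost can reach $\sigma_{max}/\sigma_{min}$ times the budget, where $\sigma_{max}$ and $\sigma_{min}$ are the extreme unit prices. For the same objective, we give a deterministic $(1-\epsilon)$-approximation that violates neither the budget nor any capacity. It takes $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+L^{O(1)}$ time, where $L$ is the input length plus the number of potential backups. Each cloudlet may charge its own nondecreasing, polynomial-time computable function of its load. Under the Exponential Time Hypothesis, the exponent is optimal up to the factor $\log^2(1/\epsilon)$.

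**Index Terms**—Mobile edge computing, user satisfaction, VNF backup placement, hard budget, multiple knapsack, approximation schemes

## 1 Introduction

A service in an MEC network is commonly implemented as a Service Function Chain (SFC), which works only while all of its VNFs work. Backups protect the chain against failures, but they occupy computing resource that is scarce and is priced differently at different cloudlets.

Li et al. [1] formulated this trade-off as the user satisfaction problem. Their main result [1, Theorem 3] achieves a $\frac{1-\epsilon}{2}$ fraction of the optimal utility gain at a cost of at most $\frac{\sigma_{max}}{\sigma_{min}}B$, where $B$ is the budget. It assumes linear prices and that every backup fits on every cloudlet.

Removing both the factor of two and the overspending raises three questions. How can a fractional placement be rounded with no increase in cost? How can the important cloudlets be identified, when one cloudlet may be larger and another cheaper? And how can $1/\epsilon$ be kept out of the exponent of the input length? With two budgets, the last goal is unattainable unless FPT = W[1].

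What is new here is an efficient approximation scheme for a hard budget whose consumption depends on where each backup is placed. To our knowledge, no approximation scheme was previously available for this problem, even with linear prices.

Our contributions are the following.

- We give a deterministic $(1-\epsilon)$-approximation with no violation, in time $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+L^{O(1)}$ (Theorem 3). It allows arbitrary nondecreasing, polynomial-time computable tariffs, including activation fees, volume discounts and congestion prices. Backups need not fit on every cloudlet.
- If no cloudlet can hold more than $\kappa$ backups, we obtain additive error $O(\kappa\log(|V|+2))$ in polynomial time with no violation, where $V$ is the set of cloudlets (Corollary 1).
- We show that known hardness arguments nearly match the exponent of Theorem 3 and rule out its extension to two budgets, under standard complexity assumptions (Theorem 1).

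Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 gives the lower bounds. Section 5 treats cloudlets that each earn a bounded profit, and Section 6 reduces the general problem to that case. Section 7 compares the guarantees, and Section 8 concludes.

## 2 Related Work

Backup placement in MEC has been studied under reliability requirements, for example by Huang et al. [2]. Li et al. [1] introduced the objective used here and expressed it as a sum of profits of individual backups. Without the budget, this gives a multiple knapsack problem. Chekuri and Khanna [3] found a polynomial-time approximation scheme (PTAS) for multiple knapsack, and Jansen [4] obtained time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ plus a polynomial. These schemes have no assignment costs.

Several studies impose a budget on an assignment. Kulik et al. [5] obtained a ratio of about $0.387$ for budgeted generalized assignment, which contains our problem with linear prices, and noted that a slightly better ratio is possible. Alemán Espinosa et al. [6] gave a PTAS for related machines under a budget on a monotone symmetric norm of the load vector. Their model expresses capacities alone or linear prices alone. It has one speed per machine, whereas a cloudlet has a capacity and an independent price.

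Our methods draw on bin packing. Grouping by size is due to Fernandez de la Vega and Lueker [7]. Iterated grouping and the approximate solution of configuration programs are due to Karmarkar and Karp [8]. Hoberg and Rothvoss [9] used intermediate containers to obtain a logarithmic additive error. Eisenbrand et al. [10] connected three-item packings with the discrepancy of three permutations, and Lemma 4 is a multiple-choice form of the logarithmic discrepancy bound of Bohus [11]. Doron-Arad [12] reduced general configurations to triples through partial loads. We also use triples, but obtain them by repeatedly halving profit, so that the rounding losses decay geometrically.

Lemma 5 adapts the grouping of Shmoys and Tardos [13]. Lemma 7 is a weighted form of random separation [14], and Lemma 9 uses the vertex count of Lenstra et al. [15].

## 3 Preliminary

### 3.1 System Model

An MEC network $G=(V,E)$ has a cloudlet of residual capacity $C(v)$ at each node $v$. A load $z$ on $v$ costs $\phi_v(z)$. The *tariff* $\phi_v$ is nondecreasing, with $\phi_v(0)=0$ and $\phi_v(z)=\infty$ for $z>C(v)$. At rational loads $z\le C(v)$, its value is rational and computable in polynomial time. The linear prices of [1] are the case $\phi_v(z)=\sigma_vz$ for $z\le C(v)$.

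### 3.2 Service Reliability and Utility Gain

Each request $u_j\in U$ has a chain $SC_j$ whose primary instances are already placed. Its VNF $f_{i,j}$ has a positive integer demand $c(f_{i,j})$ and a rational reliability $r(f_{i,j})\in(0,1)$. If $f_{i,j}$ receives $k_{i,j}\le K$ backups, the total utility gain of [1] is

$$g=\sum_{u_j\in U}\sum_{f_{i,j}\in SC_j}\log_2\frac{1-(1-r(f_{i,j}))^{k_{i,j}+1}}{r(f_{i,j})}. \tag{1}$$

Regard the $k$th potential backup of $f_{i,j}$ as an *item* of size $c(f_{i,j})$ and profit

$$\log_2\frac{1-a^{k+1}}{1-a^k}=\log_2\Big(1+\frac{(1-a)a^k}{1-a^k}\Big),\qquad a=1-r(f_{i,j}). \tag{2}$$

**Lemma 1** (cf. [1, Lemmas 2–4]). *All profits lie in $(0,1)$. The utility gain of a set of items is at least its profit, with equality if the set contains an initial segment of the backups of each VNF.*

*Proof.* Expression (2) is positive, decreases in $k$, and equals $\log_2(1+a)<1$ at $k=1$. Its first $k_{i,j}$ values telescope to the corresponding term of (1). □

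### 3.3 Problem Definition

Let $I$ be the set of items and $n=|I|$. From now on, $i$ denotes an item, with size $c_i$ and profit $p_i$. We write $c(S)$ and $p(S)$ for sums over a set $S$.

A *placement* is a family of disjoint sets $S_v\subseteq I$, $v\in V$. It is *feasible* if
$$\sum_{v\in V}\phi_v(c(S_v))\le B.$$
This condition includes the capacity constraints. The *user satisfaction problem* asks for a feasible placement of maximum utility gain $OPT$. Backups of one VNF have equal sizes, so by Lemma 1 it suffices to maximize profit.

Let $L$ be $n$ plus the encoding length of the input. The argument of each logarithm in (2) is a rational of length $L^{O(1)}$. Hence rational lower estimates of the profits with relative error $\delta$ can be computed in time polynomial in $L$ and $\log(1/\delta)$.

## 4 Hardness of the Problem

The following arguments are those of [3], [16] and [17], transferred to our setting.

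**Theorem 1.** *Suppose that prices are linear, $K=1$, and all reliabilities are equal.*

*(i) Even with two cloudlets, no $(1-\epsilon)$-approximation runs in time $(L/\epsilon)^{O(1)}$ unless P = NP, or in time $2^{o(1/\epsilon)}L^{O(1)}$ unless the Exponential Time Hypothesis (ETH) fails.*

*(ii) If a second price list with its own hard budget is added, no $(1-\epsilon)$-approximation runs in time $h(\epsilon)L^{O(1)}$ for a computable $h$, unless FPT = W[1].*

*Proof.* All profits are equal. Thus a $(1-\epsilon)$-approximation with $\epsilon=1/(n+1)$ decides whether all $n$ items can be placed.

(i) Partition with $n$ numbers is NP-hard and, under ETH, cannot be solved in time $2^{o(n)}$ times a polynomial [16]. Use the numbers as sizes, and let their sum be $B$. Take two cloudlets of capacity $B/2$ and price 1. All items can be placed exactly when a partition exists.

(ii) Deciding whether exactly $n$ of the given positive integers $a_v$ sum to $T$ is W[1]-hard with parameter $n$ [18]. Choose $A$ larger than $T$ and all $a_v$. Create $n$ unit items and, for each $a_v$, a unit-capacity cloudlet with prices $a_v$ and $A-a_v$. Set the budgets to $T$ and $nA-T$. A choice of $n$ cloudlets meets both budgets exactly when its numbers sum to $T$. □

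## 5 Approximation Algorithm for the Problem With Bounded Profit per Cloudlet

This section studies an auxiliary problem with arbitrary positive integer profits. Besides items, cloudlets and a budget $B\ge0$, its input contains an integer $\Delta\ge1$ and a list of *prepaid slots*. A slot has a size and holds at most one item of at most that size. Using a prepaid slot costs nothing.

Let $OPT_\Delta$ be the maximum profit of a feasible solution in which each cloudlet receives profit at most $\Delta$. This cap does not apply to prepaid slots, and our output is not required to obey it.

### 5.1 LP Formulation

A *bundle* is a nonempty set of items. There is a variable $x_{v,S}\ge0$ for each cloudlet $v$ and bundle $S$ with $p(S)\le\Delta$ and $\phi_v(c(S))<\infty$. There is a variable $y_{i,t}\ge0$ whenever item $i$ fits prepaid slot $t$. The linear program (LP) is

$$\text{maximize}\quad\sum_{v,S}p(S)x_{v,S}+\sum_{i,t}p_iy_{i,t} \tag{3}$$

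subject to

$$\sum_{v}\sum_{S\ni i}x_{v,S}+\sum_ty_{i,t}\le1\quad\forall i, \tag{4}$$

$$\sum_Sx_{v,S}\le1\quad\forall v,\qquad\sum_iy_{i,t}\le1\quad\forall t, \tag{5}$$

$$\sum_{v,S}\phi_v(c(S))\,x_{v,S}\le B. \tag{6}$$

Its optimum $\Lambda$ satisfies $OPT_\Delta\le\Lambda\le p(I)$.

### 5.2 Approximation Algorithm

The algorithm first buys blocks of computing resource, called *boxes*, within the budget. All later steps only subdivide these boxes, so they cannot increase the cost. Two procedures are used.

**Procedure FILL.** A *weighted family* is a finite list of bundles with positive weights. To *line it up*, sort it by nonincreasing size and give its members consecutive half-open intervals, starting at 0, whose lengths are their weights.

Let $\mathcal T$ be a list of boxes or slots, and let $D\ge0$ be an integer. FILL$(\mathcal F,\mathcal T,D)$ lines up the family $\mathcal F$ and discards the portion $[0,D)$. For $j\ge1$, it puts the portion $[D+j-1,D+j)$ into the $j$th largest member of $\mathcal T$. The weight of a bundle may be divided between portions. Each member receives weight at most 1.

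**Procedure SELECT.** The input consists of $M\ge1$ probability distributions, each on finitely many triples of nonnegative numbers. Treat the probabilities as variables. For each of the three coordinates, order all variables by nonincreasing value of that coordinate.

1. Cut each order into consecutive groups, closing a group as soon as its weight reaches 1. Move to a vertex of the polytope of nonnegative vectors that preserve the sum of every group and every distribution.
2. While fractional variables remain, freeze the integral ones. In each order, cut the fractional variables into consecutive groups of 12, leaving at most 11 ungrouped. Move to a vertex of the polytope of nonnegative vectors that preserve the frozen values, these group sums, and the sum of every distribution.

At the end, each distribution has exactly one variable equal to 1, and its triple is selected.

**Levels and splitting.** Put $\Delta_\ell=\Delta/2^\ell$ and $\ell^*=\lfloor\log_2\Delta\rfloor$, and fix an order of the items. To *split* a bundle $S$, let $i$ be its first item at which the running profit reaches $p(S)/2$. Let $S^1$ and $S^2$ be its items before and after $i$, and let $S^3=\{i\}$. Then
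$$p(S^1)\le p(S)/2,\qquad p(S^2)\le p(S)/2. \tag{7}$$

**Algorithm 1.** Rounding within the budget

*Input:* An instance of the auxiliary problem.
*Output:* A feasible assignment of items to cloudlets and prepaid slots.

1. Compute an LP solution $(x,y)$ by Lemma 2.
2. For $0\le\ell\le\ell^*$, let $\mathcal R_\ell$ contain $S$ with weight $x_{v,S}$ for each positive variable with $\Delta_{\ell+1}<p(S)\le\Delta_\ell$. Let $w_\ell$ be its total weight, and line it up. For $1\le j\le\lfloor w_\ell\rfloor$, create a *root box* of level $\ell$ whose size is that of the smallest bundle meeting $[j-1,j)$. Apply FILL to $\mathcal R_\ell$ and these boxes with $D=1$.
3. Match all root boxes to distinct cloudlets at minimum cost, where a box of size $z$ costs $\phi_v(z)$ on $v$.
4. For $\ell=0,\dots,\ell^*$, if the number $M_\ell$ of boxes of level $\ell$ is positive, do the following.
   - (a) Split every bundle in these boxes. For each box, give the triple $(c(S^1),c(S^2),c(S^3))$ the weight of $S$ in that box. Give $(0,0,0)$ the remaining probability. Run SELECT.
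   - (b) Subdivide each box into two boxes of level $\ell+1$ and one slot, with the three selected sizes in this order. Omit parts of size zero.
   - (c) For $h=1,2,3$, let $\mathcal F_h$ consist of all nonempty parts $S^h$ with their inherited weights. Let $\mathcal T_h$ consist of all $h$th parts of the subdivided boxes. Run FILL$(\mathcal F_h,\mathcal T_h,D_\ell)$ with $D_\ell=34\lceil\log_2(4M_\ell)\rceil$.
5. Return a maximum-profit matching of items to the prepaid and newly created slots in which they fit.

### 5.3 Algorithm Analysis

In this subsection, "polynomial" means polynomial in the instance length, $p(I)$ and $\Delta$.

**Lemma 2.** *A feasible LP solution of value at least $\Lambda-2$ can be computed in polynomial time.*

*Proof.* The dual minimizes $\sum_i\alpha_i+\sum_v\beta_v+\sum_t\gamma_t+\lambda B$ over nonnegative variables. Its constraints are $\alpha_i+\gamma_t\ge p_i$ for each variable $y_{i,t}$, and
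$$\alpha(S)+\beta_v+\lambda\phi_v(c(S))\ge p(S) \tag{8}$$
for each variable $x_{v,S}$.

For an integer $\theta$, run the ellipsoid method on the dual with the added constraint that its objective is at most $\theta$. At a query point, first check all constraints other than (8). Then round each $\alpha_i$ up to a multiple $\hat\alpha_i$ of $1/n$.

We can test (8) exactly for $\hat\alpha$. Deleting an item with $\hat\alpha_i\ge p_i$ preserves a violation, and the empty set gives no violation, so such items can be ignored. The pair $(p(S),\hat\alpha(S))$ then takes at most $n\Delta^2$ values. The knapsack dynamic program finds a smallest bundle for each value. Since tariffs are nondecreasing, it suffices to test these bundles on every cloudlet.

A constraint violated by $\hat\alpha$ is also violated by $\alpha$, and we return it. If there is none, we abort the run. In that case $(\hat\alpha,\beta,\gamma,\lambda)$ is dual feasible, so $\Lambda\le\theta+1$.

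The run with $\theta=\lceil\Lambda\rceil-2$ therefore never aborts. The ellipsoid method [19] then produces, in polynomial time, polynomially many constraints with no common solution. By duality, the LP restricted to the corresponding variables and all $y_{i,t}$ has value greater than $\theta\ge\Lambda-2$. We try all integers $\theta\in[-2,p(I)]$ and solve the LP on all variables so obtained. □

For $s>0$, let $\mathcal F(s)$ be the weight of the bundles of size at least $s$ in $\mathcal F$. Let $\mathcal T(s)$ be the number of members of size at least $s$ in $\mathcal T$.

**Lemma 3.** *If $\mathcal F(s)\le\mathcal T(s)+D$ for all $s>0$, then FILL sends every retained bundle to an existing member of $\mathcal T$ in which it fits.*

*Proof.* If a bundle of size $s$ meets $[D+j-1,D+j)$, then $\mathcal F(s)>D+j-1$. Hence $\mathcal T(s)\ge j$. □

**Lemma 4.** *SELECT takes time polynomial in its input length. For each coordinate and each $s>0$, the number of selected triples whose coordinate is at least $s$ differs from the initial total weight of such triples by at most $34\log_2(4M)$.*

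*Proof.* The triples in question form a prefix of one of the orders, so we bound the change of a prefix sum.

In Step 1, each order has at most $M$ groups, each of weight less than 2. A prefix cuts at most one group, so its sum changes by less than 2. There are at most $4M$ equations, so the vertex has at most $4M$ positive variables.

Consider a round of Step 2 with $k$ fractional variables. A distribution containing one of them contains at least two. These variables are therefore subject to at most $k/2+3k/12=3k/4$ equations, and at most $3k/4$ of them stay fractional. A prefix contains whole groups and at most 11 other fractional variables, so its sum changes by at most 11.

There are at most $1+\log_{4/3}(4M)$ rounds. Each round solves a system with integer data: after the first of them is set up, all right-hand sides are sums of coordinates of the preceding vertex, and each round multiplies the common denominator by one determinant of a 0/1 matrix. Thus all encoding lengths remain polynomial. The total change is at most
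$$13+11\log_{4/3}(4M)\le34\log_2(4M).\qquad\square$$

**Lemma 5.** *The calls to FILL in Step 2 of Algorithm 1 satisfy the condition of Lemma 3. The matching in Step 3 exists and costs at most $B$.*

*Proof.* The first $\lfloor\mathcal R_\ell(s)\rfloor$ root boxes of level $\ell$ have size at least $s$. This proves the first claim.

Consider the box created from $[j-1,j)$. Assign it fractionally to each cloudlet $v$, using the length of $[j-1,j)$ occupied by bundles that came from variables $x_{v,S}$. Every box is assigned in full. By (5), each cloudlet receives weight at most 1 over all levels.

A box is no larger than any bundle in its interval. By monotonicity and (6), this fractional matching uses only edges of finite cost and costs at most $B$. The bipartite matching polytope is integral, which proves the second claim. □

**Lemma 6.** *When level $\ell$ is processed, each of its boxes holds weight at most 1, consisting of bundles that fit it and have profit at most $\Delta_\ell$. Moreover, $M_\ell\le2^{\ell+1}\Lambda/\Delta$. The total weighted profit discarded by Algorithm 1 is at most $818\Delta Z$, where $Z=\log_2(2+\Lambda/\Delta)$.*

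*Proof.* The first claim holds for root boxes by Lemma 5. Suppose it holds at level $\ell$. A selected triple sums either to zero or to the size of a bundle in its box, so Step 4(b) is possible. Lemma 4 gives $\mathcal F_h(s)\le\mathcal T_h(s)+D_\ell$ for all $h$ and $s>0$. Lemma 3 and (7) now give the claim at level $\ell+1$.

Each box produces at most two boxes, so $M_\ell\le2M_{\ell-1}+w_\ell$, with $M_{-1}=0$. Also, $\sum_jw_j\Delta_{j+1}\le\Lambda$. Therefore
$$M_\ell\le2^\ell\sum_{j\le\ell}2^{-j}w_j\le2^{\ell+1}\Lambda/\Delta,$$
and so $D_\ell\le34(\ell+4+Z)$.

At level $\ell$, Step 2 discards profit at most $\Delta_\ell$. Step 4(c) discards at most $D_\ell(\Delta_\ell/2+\Delta_\ell/2+\Delta_\ell)$. Since $Z\ge1$, the total is at most
$$\sum_{\ell\ge0}\frac{\Delta}{2^\ell}\big(1+68(\ell+4+Z)\big)=\Delta(682+136Z)\le818\Delta Z.\qquad\square$$

**Theorem 2.** *Given an instance of the auxiliary problem with positive integer profits, Algorithm 1 returns a solution that respects the budget and all capacities and has profit at least*
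$$OPT_\Delta-820\,\Delta\log_2(2+OPT_\Delta/\Delta). \tag{9}$$
*Its running time is polynomial in the instance length, $p(I)$ and $\Delta$.*

*Proof.* The slots cut from a root box have total size at most the size of that box. Feasibility follows from Lemma 5.

Since $\Delta_{\ell^*+1}<1$, every positive variable $x_{v,S}$ belongs to some level, and no bundle passes beyond level $\ell^*$. All retained weight thus ends as single items in slots. Splitting and filling never increase the total weight of an item. By (4) and (5), the retained weight together with $y$ is a fractional matching of items to slots.

By Lemmas 2 and 6, this matching has profit at least $\Lambda-2-818\Delta Z\ge\psi(\Lambda)$, where
$$\psi(z)=z-820\Delta\log_2(2+z/\Delta).$$
By integrality, Step 5 earns at least as much. The function $\psi$ is convex and $\psi(0)<0$, so $\max\{0,\psi\}$ is nondecreasing on $[0,\infty)$. Since $\Lambda\ge OPT_\Delta$, (9) follows.

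Each level has at most $2\Lambda\le2p(I)$ boxes. Repeated splitting of a bundle yields at most $n$ distinct bundles that are split in turn, because each has its own middle item. Equal bundles within a box can be merged. All weights used by FILL share the common denominator of $x$. Hence every step takes polynomial time. □

**Corollary 1.** *If no cloudlet can hold more than $\kappa\ge1$ backups, a feasible placement with utility gain $OPT-O(\kappa\log(|V|+2))$ can be found in time $L^{O(1)}$.*

*Proof.* We may take $\kappa$ to be an integer at most $n$. Replace each $p_i$ by a nonnegative integer in $[np_i-2,np_i]$, and delete items of profit zero. Use $\Delta=\kappa n$ and no prepaid slots. By Lemma 1, every feasible placement obeys the cap. Hence $n\cdot OPT-2n\le OPT_\Delta\le|V|\Delta$. Apply Theorem 2 and divide by $n$. □

## 6 Approximation Scheme for the Problem With a Hard Budget

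An optimal placement may earn much of its profit on a few cloudlets. We guess a short description of the resource these cloudlets provide, buy that resource at minimum cost, and leave the choice of all items to Algorithm 1.

### 6.1 Preprocessing

Let $0<\epsilon\le1/2$ and $q=\lceil32/\epsilon\rceil$. Let $H$ be the least positive integer with
$$H\ge820\,q\log_2(2+H), \tag{10}$$
and put $Q=qH$ and $d=1+\lceil q\log_2(qQ)\rceil$. Both $H$ and $d$ are $O(q\log q)$.

Replace the profits by rational lower estimates with relative error at most $\epsilon/2$, and call the resulting optimum $P$. Delete every item that cannot be feasibly placed on its own. If none remains, return the empty placement.

Otherwise $p_{max}\le P\le np_{max}$, where $p_{max}$ is the largest remaining profit. One of the values $\Gamma=2^jp_{max}$, $0\le j\le\lceil\log_2n\rceil$, satisfies $\Gamma/2<P\le\Gamma$. We call this value *correct*.

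For each candidate $\Gamma$, rescale the profits, together with $P$ and $\Gamma$, so that $\Gamma=nq^2Q$. Put
$$\Delta=\Gamma/H=nq^3,\qquad\tau=\Gamma/(qQ)=nq.$$
An item is *large* if its profit is at least $\tau$, and *small* otherwise. Form the *rounded instance* as follows.

- Round large profits down to multiples of $n$.
- Round small profits down to integers, and delete items of profit zero.
- For each rounded large profit, keep only the $qQ$ smallest items with that profit, or all of them if there are fewer.

There are at most $q^2Q$ rounded large profits. Hence the set $\Sigma$ of remaining large sizes has at most $q^3Q^2$ elements.

Suppose $\Gamma$ is correct. Rounding costs each large item at most a $1/q$ fraction of its profit, and costs the small items at most $n\le\Gamma/q$ in total. A feasible placement has at most $\Gamma/\tau=qQ$ large items. Any deleted large item in it can therefore be exchanged for an unused kept item of the same rounded profit and no greater size. Thus the optimum $P'$ of the rounded instance satisfies
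$$P-2\Gamma/q\le P'\le\Gamma. \tag{11}$$

### 6.2 Approximation Algorithm

Resource is reserved in two forms. Slots are intended for large items. *Cells*, all of one size $\eta$, are intended for small items. Once paid for, a cell acts as a cloudlet of capacity $\eta$ and price zero.

Reservations are made on a set of cloudlets drawn from the following family. Number the cloudlets $0,\dots,|V|-1$, and choose a prime $\pi$ between $|V|+Q$ and $2(|V|+Q)$. For $1\le a<\pi$ and $0\le b<\pi$, let
$$h_{a,b}(v)=((av+b)\bmod\pi)\bmod Q.$$
Let $\mathcal X$ consist of all sets $h_{a,b}^{-1}(Y)\subseteq V$ with $Y\subseteq\{0,\dots,Q-1\}$ and $|Y|\le H$.

**Algorithm 2.** User satisfaction maximization under a hard budget

*Input:* An MEC network with tariffs, the requests, a budget $B$, and $\epsilon$.
*Output:* A feasible backup placement.

1. For each candidate $\Gamma$, form the rounded instance and enumerate all combinations of:
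   - a set $X\in\mathcal X$;
   - a multiset $\mathcal T$ of at most $qQ$ slots with at most $d$ distinct sizes, all in $\Sigma$;
   - a number $m\in\{0,\dots,2Q\}$ of cells, and a cell size $\eta=2^\nu/Q$ with integer $0\le\nu\le\log_2c(I)$.
2. For each combination, distribute all its slots and cells over the cloudlets in $X$ at minimum total cost $B_0$. Skip the combination if $B_0>B$.
3. Otherwise run Algorithm 1 on the rounded items with cap $\Delta$, budget $B-B_0$ and prepaid slots $\mathcal T$. Its cloudlets are those of $V\setminus X$ and the $m$ cells. Place the contents of each cell and prepaid slot on the cloudlet that hosts it.
4. Return the best placement found, measured by the profit estimates before scaling and rounding.

Step 2 is a dynamic program. Let $z$ be the vector of the at most $d+1$ reserved sizes. For a count vector $k$, let $A_j(k)$ be the least cost of distributing those counts over the first $j$ cloudlets $v_1,\dots,v_j$ of $X$. Then
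$$A_j(k)=\min_{0\le k'\le k}\big\{A_{j-1}(k-k')+\phi_{v_j}(k'\cdot z)\big\}, \tag{12}$$
where $k'$ ranges over integer vectors, $A_0(0)=0$, and $A_0(k)=\infty$ for $k\ne0$. No cost is rounded.

### 6.3 Algorithm Analysis

Fix the correct $\Gamma$ and an optimal placement $(S_v^*)$ of the rounded instance. Call $v$ *heavy* if $p(S^*_v)>\Delta$, and *light* otherwise. By (11), the set $V^*$ of heavy cloudlets has at most $H$ members.

Write $P'=P_1+P_2+P_3$. Here $P_1$ is the profit on light cloudlets, $P_2$ is the profit of large items on heavy cloudlets, and $P_3$ is the profit of small items on heavy cloudlets. The next three lemmas treat these terms in turn.

**Lemma 7.** *Some $X\in\mathcal X$ contains $V^*$ and satisfies $\sum_{v\notin X}p(S_v^*)\ge(1-1/q)P_1$.*

*Proof.* For uniformly random $a$ and $b$, two distinct cloudlets collide under $h=h_{a,b}$ with probability at most $1/Q$ [20]. The set $X=h^{-1}(h(V^*))$ belongs to $\mathcal X$ and contains $V^*$. It contains a given light cloudlet with probability at most $H/Q=1/q$. The expected profit of its light cloudlets is therefore at most $P_1/q$. □

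**Lemma 8.** *Let $a_1,a_2,\dots$ be the large items on heavy cloudlets, in nonincreasing order of size. Some enumerated multiset $\mathcal T$ can be indexed so that its $k$th slot is no larger than $a_k$ for every $k\le|\mathcal T|$, and its slots can hold a subset of these items of profit at least $(1-1/q)P_2$.*

*Proof.* Cut the sequence into consecutive runs of $q$ items, and drop a least profitable item from each complete run. This loses at most $P_2/q$. Let $b_1,b_2,\dots$ be the survivors, in order. There are at most $qQ$ of them.

If $b_k=a_j$, then $j\ge k$, so at least $\lfloor(k-1)/q\rfloor$ complete runs precede $a_j$. Each contains a dropped item. Hence
$$j\ge k+\lfloor(k-1)/q\rfloor=k+\lceil k/q\rceil-1. \tag{13}$$

Set $k_1=1$ and $k_{t+1}=k_t+\lceil k_t/q\rceil$. For each survivor $b_k$ with $k_t\le k<k_{t+1}$, create slot $k$ with the size of $b_{k_t}$. This slot holds $b_k$. By (13), $b_{k_t}=a_j$ for some $j\ge k_{t+1}-1\ge k$, so the slot is no larger than $a_k$.

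Finally, $k_t\ge(1+1/q)^{t-1}\ge2^{(t-1)/q}$. At most $d$ of the indices $k_t$ are therefore at most $qQ$, and so at most $d$ sizes occur. □

**Lemma 9.** *Let $J$ be the set of small items on heavy cloudlets, and let $W_v$ be their total size on $v\in V^*$. For some enumerated pair $(m,\eta)$, we have $m=\sum_{v\in V^*}\lfloor W_v/\eta\rfloor$, and the $m$ cells can hold a subset of $J$ of profit at least $(1-1/q)P_3-4\Gamma/q$, with profit at most $\Delta$ in each cell.*

*Proof.* If $J$ is empty, take $m=0$. Otherwise let $W=c(J)$, choose $\nu$ with $2^\nu\le W<2^{\nu+1}$, and put $\eta=2^\nu/Q$. Then $Q\le W/\eta<2Q$. The stated value of $m$ is thus at most $2Q$, and
$$m\ge W/\eta-H\ge(1-1/q)W/\eta\ge Q-H\ge H. \tag{14}$$

Consider fractional assignments of $J$ to the cells. Each item is assigned at most once in total, and each cell receives size at most $\eta$ and profit at most $\Delta$. Assigning a $(1-1/q)/m$ fraction of every item to every cell is feasible, by (14) and $P_3\le\Gamma=H\Delta$. A vertex of maximum profit therefore earns at least $(1-1/q)P_3$.

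After slack variables are added, this vertex has at most $|J|+2m$ positive variables. The $|J|$ item equations involve disjoint sets of variables, and each contains a positive one. So at most $2m$ of them contain more than one. Every other item is either assigned wholly to one cell or not assigned at all. Discarding the exceptional items loses at most $2m\tau\le4Q\tau=4\Gamma/q$. □

**Theorem 3.** *Given an MEC network with nondecreasing, polynomial-time computable tariffs as in Section 3.1, a set of requests, a budget $B$, and $0<\epsilon\le1/2$, Algorithm 2 deterministically finds a backup placement of utility gain at least $(1-\epsilon)OPT$. The placement costs at most $B$ and respects every capacity. The running time is*
$$2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+L^{O(1)}.$$

*Proof.* We first show feasibility, for every combination that is not skipped. The load on each cloudlet of $X$ is at most the amount reserved there, so these cloudlets cost at most $B_0$. By Theorem 2, the other cloudlets cost at most $B-B_0$. Each item is used at most once, since a single run of Algorithm 1 assigns all items.

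For the approximation ratio, take the correct $\Gamma$ and the combination $(X,\mathcal T,m,\eta)$ given by Lemmas 7–9. Put slot $k$ on the cloudlet that holds $a_k$, and put $\lfloor W_v/\eta\rfloor$ cells on each $v\in V^*$. This uses only cloudlets of $X$ and reserves at most $c(S_v^*)$ on each heavy $v$. Hence
$$B_0\le\sum_{v\in V^*}\phi_v(c(S_v^*)).$$

The combination is therefore not skipped, and the budget $B-B_0$ suffices to keep $S_v^*$ on every $v\notin X$. All these cloudlets are light. Adding the assignments of Lemmas 8 and 9, which use disjoint sets of items, gives a solution of the auxiliary problem that obeys the cap. By (11),
$$OPT_\Delta\ge(1-1/q)P'-4\Gamma/q\ge P-7\Gamma/q.$$

Every solution of this auxiliary problem gives a feasible placement, so $OPT_\Delta\le P'\le H\Delta$. By (10), the loss in Theorem 2 is at most $820\Delta\log_2(2+H)\le\Gamma/q$. Since $\Gamma<2P$, the returned profit is at least
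$$P-8\Gamma/q\ge(1-16/q)P\ge(1-\epsilon/2)P.$$
We now undo the scaling and account for the initial estimates. By Lemma 1, the utility gain is at least $(1-\epsilon/2)^2OPT\ge(1-\epsilon)OPT$.

It remains to bound the time.

- There are $(QL)^{O(1)}$ choices of $(\Gamma,m,\eta)$.
- The family $\mathcal X$ has at most $\pi^2(eQ/H)^H=\pi^2(eq)^H$ members.
- There are at most $(1+qQ|\Sigma|)^d$ multisets $\mathcal T$.
- Recurrence (12) has at most $(qQ+1)^d(2Q+1)$ count vectors, and its work per cloudlet is quadratic in this number.
- Each call to Algorithm 1 takes $(qL)^{O(1)}$ time, because $\Delta$ and all rounded profits are at most $nq^2Q$.

Since $H,d=O(q\log q)$ and $Q=q^{O(1)}$, the total is $2^{O(q\log^2q)}L^{O(1)}$. The inequality $ab\le a^2+b^2$ gives the stated form. □

The proof uses the form (2) of the profits only through Lemma 1 and their computability. Theorem 3 therefore also holds for the multiple knapsack problem with arbitrary positive rational profits, such tariffs, and one hard budget.

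## 7 Performance Comparison

Algorithm 2 is slower than the algorithm of [1]. If the ratio of [1] is sufficient, a small change to that algorithm removes its budget violation at no extra asymptotic cost.

**Proposition 1.** *Suppose that prices are linear and every backup fits on every cloudlet. A feasible $\frac{1-\epsilon}{2}$-approximation can be computed within the running time of [1, Theorem 3].*

*Proof.* Lay out the cloudlets as consecutive half-open intervals of lengths $C(v)$, in nondecreasing order of price. Let $W$ be the length of the longest prefix that costs at most $B$. Every feasible placement has total size at most $W$. The knapsack scheme [21] used in [1], run with capacity $W$, thus finds a set of profit at least $(1-\epsilon)OPT$. Lay its items consecutively along the prefix.

The items lying within a single interval form a feasible placement. For a second placement, put each remaining item on the cloudlet where it starts. Each cloudlet receives at most one such item, and no item costs more than it did in the layout. So this placement is feasible too. The better of the two has at least half of the profit. □

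The table compares the worst-case guarantees. We report no simulations, and the constants in Algorithm 2 are too large for direct practical use.

| Result | Assumptions | Utility gain | Cost | Time |
|---|---|---|---|---|
| [1, Theorem 3] | linear prices; every backup fits every cloudlet | $\frac{1-\epsilon}{2}OPT$ | $\frac{\sigma_{max}}{\sigma_{min}}B$ | near-linear for fixed $\epsilon$ |
| [5] | linear prices | $(0.387-\epsilon)OPT$ | $B$ | polynomial for fixed $\epsilon$ |
| Proposition 1 | linear prices; every backup fits every cloudlet | $\frac{1-\epsilon}{2}OPT$ | $B$ | as in [1] |
| Corollary 1 | tariffs of Section 3.1; at most $\kappa$ backups fit a cloudlet | $OPT-O(\kappa\log(\lvert V\rvert+2))$ | $B$ | $L^{O(1)}$ |
| Theorem 3 | tariffs of Section 3.1 | $(1-\epsilon)OPT$ | $B$ | $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+L^{O(1)}$ |

## 8 Conclusion

We showed that the user satisfaction problem with one hard budget has a deterministic efficient approximation scheme for all nondecreasing, polynomial-time computable tariffs. A fully polynomial scheme would imply P = NP, and an efficient scheme for two hard budgets would imply FPT = W[1]. We leave open whether the factor $\log^2(1/\epsilon)$ in the exponent can be removed for the budgeted problem.
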